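\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Min}{\textsc{Min}}
\newcommand{\Max}{\textsc{Max}}
\DeclareMathOperator{\bp}{bp}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\out}{out}

\title{Strategies Are Paths: A Simpler Proof That Bottleneck Paths Reduce to Deterministic Graphical Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gorbachev (2026) reduced the directed $s$--$t$ bottleneck path (BP) problem, in deterministic linear time, to finding the value of a start vertex in a deterministic graphical game (DGG).
His proof prunes the graph and then bounds the value from both sides, using a strategy for each player.

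We prove the same theorem by a single computation and without pruning.
A strategy of the minimizer determines a path, and the best reply to it can be read off that path.
The min--max expression for the value of the game then becomes the definition of the bottleneck value.
\end{abstract}

\section{Introduction}

An instance of the directed $s$--$t$ bottleneck path (BP) problem consists of a directed graph $G=(V,E)$ with $n$ vertices and $m$ edges, weights $w(e)$ from a totally ordered set $\Lambda$, and vertices $s\neq t$ such that $t$ is reachable from $s$.
One seeks a path attaining
\[
  \bp_G(s,t):=\min_{P:s\leadsto t}\ \max_{e\in P}w(e).
\]
We allow paths to repeat vertices, which does not affect the minimum.
The problem goes back at least to Edmonds and Fulkerson~\cite{EF70}.
It can be solved deterministically in $\Oh(m\log^* n)$ time in the comparison model, as shown by Gabow and Tarjan~\cite{GT88}.
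Chechik, Kaplan, Thorup, Zamir, and Zwick~\cite{CKTZZ16} improved this slightly using randomization.

A \emph{deterministic graphical game} (DGG), a model due to Washburn~\cite{Was90}, is played by moving a token through a finite directed graph from a nonterminal start vertex $s$.
The sinks are called terminals, and each carries a payoff from a totally ordered set with a distinguished draw payoff $\mathbf 0$.
Every other vertex is owned by \Min{} or by \Max{}, and its owner selects the next edge.
The outcome is the payoff of the terminal reached, or $\mathbf 0$ if play never ends.
A strategy specifies a player's moves as a function of the play so far.
Let $\out(\sigma,\tau)$ be the outcome when \Min{} uses $\sigma$ and \Max{} uses $\tau$.
The value of $s$ is
\begin{equation}
  \val(s)=\min_\sigma\ \max_\tau\ \out(\sigma,\tau).
  \label{eq:value}
\end{equation}
It is classical that in every DGG the minimum and the maximum may be exchanged~\cite{Was90,AHMS10}.

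Andersson, Hansen, Miltersen, and S{\o}rensen~\cite{AHMS10} solved DGGs from a given start vertex in almost linear time in the comparison model.
Andersson~\cite{And08} treated these games and bottleneck problems in a common algorithmic framework.
A linear-time algorithm for DGGs was announced in~\cite{CKTZZ16}, but Gorbachev~\cite{Gor26} found an input on which it fails.
The main theorem of his paper reduces BP to the DGG problem in linear time, so that a linear-time comparison-based algorithm for the games would give one for BP.

We give a simpler proof of that theorem, for arbitrary totally ordered weights.
(The counterexample is a separate result, and we do not revisit it.)
The edge gadget is Gorbachev's, and evaluating the best reply to a fixed strategy is a standard technique.
Our contribution is the observation that, for this gadget, the evaluation is the entire proof:

\begin{quote}
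\centering\itshape
The minimizer chooses a path, and the maximizer chooses where to leave it.
\end{quote}

\section{The Known Proof and What Can Be Omitted}

The only earlier proof we know is that of Theorem~3.1 in~\cite{Gor26}.
In the game constructed there, \Min{} steers the token through $G$, and on every edge \Max{} may stop and collect its weight.
With $B=\bp_G(s,t)$, the argument has three steps.
\begin{enumerate}
\item Two graph searches remove the vertices that lie on no $s$--$t$ path.
\item A strategy for \Min{} that follows an optimal path shows $\val(s)\leq B$.
\item A strategy for \Max{} that stops at weights of at least $B$ shows $\val(s)\geq B$.
Here stopped plays and infinite plays are bounded separately, and plays reaching $t$ are excluded by contradiction.
\end{enumerate}

We replace the estimate in the second step by an exact formula that holds for \emph{every} strategy of \Min{}.
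The third step is then unnecessary, and neither an optimal path nor the threshold $B$ has to be chosen.
The first step disappears once dead ends are scored as draws.

\section{A Direct Proof of the Reduction from BP to the DGG Problem}

Let $(G,w,s,t)$ be a BP instance.
Ignore the edges leaving $t$, so that $t$ is a sink.
This is harmless, since a path can be cut at its first visit to $t$.
Choose a payoff $\bot$ and the draw payoff $\mathbf 0$ so that
\begin{equation}
  \bot\leq w(e)\leq\mathbf 0\qquad\text{for all }e\in E.
  \label{eq:order}
\end{equation}
The smallest and the largest weight will do, as will two new extreme elements added to $\Lambda$.

The game $\mathcal G(G)$ is obtained from $G$ as follows.
Subdivide each edge $e$ by a \Max{} vertex $x_e$, and give $x_e$ a second outgoing edge, to a new terminal $z_e$ with payoff $w(e)$.
We say that \Max{} \emph{stops at $e$} when moving to $z_e$.
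The sink $t$ has payoff $\bot$, any other sink of $G$ has payoff $\mathbf 0$, and the remaining vertices of $G$ are owned by \Min{}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,thick,
  mn/.style={circle,draw,minimum size=8mm,inner sep=0pt},
  mx/.style={rectangle,draw,minimum size=8mm,inner sep=0pt},
  tm/.style={circle,double,draw,minimum size=8mm,inner sep=0pt}]
  \node[mn] (v0) at (0,0) {$s$};
  \node[mn] (v1) at (3.2,0) {};
  \node[mn] (v2) at (6.4,0) {};
  \node[tm,label=right:{$\bot$}] (v3) at (9.6,0) {$t$};
  \foreach \a/\b/\p in {0/1/1.6,1/2/4.8,2/3/8.0}{
    \node[mx] (x\b) at (\p,0) {$x_{e_{\b}}$};
    \node[tm,label=right:{$w(e_{\b})$}] (z\b) at (\p,-1.4) {$z_{e_{\b}}$};
    \draw[->] (v\a) -- (x\b);
    \draw[->] (x\b) -- (v\b);
    \draw[->] (x\b) -- (z\b);
  }
\end{tikzpicture}
\caption{All plays consistent with a strategy of \Min{} whose path is $e_1e_2e_3$. The label beside a terminal is its payoff.}
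\label{fig:plays}
\end{figure}

\begin{theorem}
\label{thm:main}
For every BP instance and all payoffs $\bot,\mathbf 0$ satisfying \eqref{eq:order}, the game $\mathcal G(G)$ has $\val(s)=\bp_G(s,t)$.
\end{theorem}

\begin{proof}
For a strategy $\sigma$ of \Min{}, let $P_\sigma$ be the finite or infinite path in $G$ that the token traces if \Max{} never stops.
Against $\sigma$, the options of \Max{} are exactly to stop at an edge of $P_\sigma$ or never to stop (Figure~\ref{fig:plays}).
Never stopping pays $\bot$ if $P_\sigma$ ends at $t$ and $\mathbf 0$ otherwise, so \eqref{eq:order} gives
\[
  \max_\tau\ \out(\sigma,\tau)=
  \begin{cases}
    \max_{e\in P_\sigma}w(e) & \text{if $P_\sigma$ ends at $t$,}\\
    \mathbf 0 & \text{otherwise.}
  \end{cases}
\]
Since \Min{} can follow any $s$--$t$ path and no weight exceeds $\mathbf 0$, the minimum of the right-hand side over $\sigma$ is $\bp_G(s,t)$.
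\end{proof}

If $G$ has been pruned, then $t$ is its only sink.
If moreover $\bot$ and $\mathbf 0$ are new elements, then $\mathcal G(G)$ is exactly the game of~\cite{Gor26}.
Theorem~3.1 of that paper is therefore a special case of Theorem~\ref{thm:main}.
The version with real weights, real payoffs, and the number zero as the draw payoff is covered too: subtract the largest weight from all weights, and add it back to the value.
The algorithmic consequence follows as in~\cite{Gor26}.

\begin{corollary}
A linear-time comparison-based algorithm for the value of a given start vertex of a DGG yields an $\Oh(n+m)$-time comparison-based algorithm for directed $s$--$t$ BP.
If the former is deterministic, so is the latter.
\end{corollary}

\begin{proof}
Building $\mathcal G(G)$ takes deterministic $\Oh(n+m)$ time and produces at most $n+2m$ vertices and $3m$ edges.
By Theorem~\ref{thm:main}, the assumed algorithm returns $\bp_G(s,t)$.
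A search from $s$ that skips all heavier edges then finds an optimal path.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:main} uses nothing about games beyond the expression \eqref{eq:value}.
It exhibits no optimal strategy for \Max{}, as neither the theorem nor the corollary asks for one.
If one is wanted, Gorbachev's rule of stopping at the first weight of at least $\bp_G(s,t)$ still works without pruning: when the rule never applies, $P_\sigma$ cannot end at $t$, and the outcome is $\mathbf 0$.
This also checks directly, for this game, that the order of the minimum and the maximum in \eqref{eq:value} is immaterial.
\end{remark}

\paragraph{AI Disclosure.}
This note, including its proofs, was written by a large language model.

\end{document}
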